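# HOW MANY POLICY DIMENSIONS MAKE EXACT LOCAL CREDIT SAFE IN MARKOV GAMES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact local credit never raises the variance of an agent–time term in a policy gradient, yet under parameter sharing it can raise the variance of their sum. Existing guarantees against this reversal concern one-step games. We determine the worst case over all Markov games of horizon $T$, asymptotically in the policy dimension. Suppose the team's one-step Fisher matrix has effective rank at least $d$ at every history. For fixed-covariance Gaussian policies with constant Fisher trace, we compare exact all-action local credit with the Monte Carlo gradient that uses the value baseline. As $d\to\infty$ with $(\ln T)/d\to\tau>0$, the worst variance ratio converges to an explicit function of $\tau$ that crosses one at $\tau=1/2$. The safety threshold is therefore $d\sim2\ln T$, for every team size. For policies with bounded scores, the same asymptotic bound holds for teammate marginalization, up to an additive multiple of the return variance whose coefficient does not depend on $T$. Large softmax teams attain this bound. For every fixed $d$ and large $T$, there are Gaussian games with additive rewards in which exact local credit multiplies the shared variance by $T^{\Omega(1/d)}$, although in a large team each agent's own episode gradient improves by a factor proportional to the team size.

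## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning, a critic can replace the team's sampled return by the expected effect of one agent's decision. With an exact critic this replacement is a conditional expectation, so it cannot make that decision's gradient term noisier (Kuba et al., 2021; Lyu et al., 2023; Jafferjee et al., 2025). Anonymous (2026) showed that the guarantee can fail once the terms are added in shared parameters. That paper also characterized the policies that are safe for every payoff when the game has one step and the agents share a Bernoulli logit.

Its experiments suggest that time matters as much as team size. With exact critics, it reports reversals in about 38% of updates on its multi-step suite and in at most 0.14% on its one-step suites. Its safety criterion does not cover the multi-step case. We therefore ask: *Which shared policies benefit from exact local credit in every Markov game of a given horizon?*

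The worst case is governed by the ratio $(\ln T)/d$, where $d$ is a lower bound on the effective rank of the one-step team Fisher matrix. A game can arrange for the expected gradient of later decisions to cancel the sampling noise of earlier ones. Local credit removes that noise and leaves the cancelling term exposed. Each cancellation creates new noise, which can be cancelled in turn. We optimize this cascade and prove that, for large $d$, no game does asymptotically more harm. All results concern exact critics and the trace of the covariance.

- **A polynomial obstruction.** For an isotropic Gaussian policy in any dimension $d$, any team size and all large $T$, local credit can be worse by the factor $T^{\Omega(1/d)}$. The games are deterministic and their rewards are additive over agents.
- **A sharp threshold.** For large $d$ we bound the variance ratio over all transitions, rewards, team sizes and architectures of effective rank at least $d$. A matching construction places the threshold at $d\sim2\ln T$. The bound is multiplicative for Gaussian policies with comparable Fisher traces and all-action credit. For bounded scores it includes an additive term with a horizon-free coefficient.
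- **Outcome-retaining corrections.** For Gaussian teams of three or more, the per-step teammate correction can be arbitrarily harmful at horizon two in every dimension. Its trajectory-wise counterparts obey the threshold above, under the same assumptions.

## 2 Related Work

**Local credit under sharing.** Counterfactual and teammate-marginalized credit are usually analyzed one agent at a time (Foerster et al., 2018; Kuba et al., 2021; Jafferjee et al., 2025). Wu et al. (2018) pass to the total gradient by assuming orthogonal scores. Our starting point is Anonymous (2026), from which we take the payoff-uniform question and the insight that local conditioning can destroy a cancellation in the raw sum. Its obstruction uses a reciprocal payoff within one step, whereas ours uses additive rewards across time. Exact value functions are also known to be suboptimal control variates (Greensmith et al., 2004). Zhao et al. (2026) give shared-parameter examples in which the exact action value removes none of the variance, and derive better corrections. We know of no earlier result that determines the worst-case ratio in terms of horizon and dimension.

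**Trajectory-wise control variates.** The estimators studied here are standard or direct combinations of standard ones. Integrating the current action gives the expected policy gradient (Ciosek and Whiteson, 2018). Subtracting later advantages gives trajectory-wise control variates (Pankov, 2018; Cheng et al., 2020; Huang and Jiang, 2020). Pan et al. (2026) prove that exact advantages are optimal for a single time term of this estimator. Theorem 1 shows that the comparison can fail by a power of $T$ for the sum over time.

**Proof techniques.** The upper bound uses Burkholder's (1984) method of constructing a supermartingale. The cascade resembles variance-optimal hedging (Schweizer, 1995), with the earlier gradient noise as the claim to be hedged.

## 3 Problem Setup: The Episode Gradient

**Games and scores.** There are $n\ge1$ agents and times $t=1,\dots,T$. Let $\mathcal P_t$ be the complete history before the actions at time $t$, and let $\mathcal A_t$ also contain those actions. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal P_t]$. Actions are independent given $\mathcal P_t$. Transitions and local observations are arbitrary. The return $Y$ is $\mathcal P_{T+1}$-measurable and has a finite fourth moment. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

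Let $S_{i,t}\in\mathbb R^p$ be agent $i$'s policy score with respect to the shared parameter, so that $\mathbb E_tS_{i,t}=0$. Define
$$S_t=\sum_iS_{i,t},\qquad M_t=\sum_{u\le t}S_u,\qquad F_t=\mathbb E_t[S_tS_t^\top].$$
The policy has *effective dimension at least $d$* if
$$\operatorname{tr}F_t\ge d\,\|F_t\|_{\rm op}\quad\text{almost surely, for every }t.\tag{1}$$
This condition does not involve the reward or the critic.

**Raw and locally credited gradients.** Put $V_t=\mathbb E_tY$, $Q_t=\mathbb E[Y\mid\mathcal A_t]$ and $A_t=Q_t-V_t$. The teammate-marginalized advantage is $A_{i,t}=\mathbb E[A_t\mid\mathcal P_t,a_{i,t}]$. We compare
$$X=\sum_{t,i}S_{i,t}(Y-V_t),\qquad W=\sum_{t,i}S_{i,t}A_{i,t},\qquad G=\sum_{t,i}\mathbb E_t[S_{i,t}A_{i,t}].\tag{2}$$
The *raw gradient* $X$ uses reward-to-go with the value baseline. *Teammate marginalization* gives $W$. *All-action local credit* $G$ also integrates each agent's own action. All three have the same mean. Each term of $W$ or $G$ is a conditional expectation of the corresponding term of $X$, so its variance is no larger. For $n=1$, $W$ is the actor–critic gradient with the exact advantage.

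Since $V_{T+1}=Y$, exchanging the order of summation gives
$$X=\sum_tM_t(V_{t+1}-V_t),\qquad G=\sum_t\mathbb E_t[S_t(V_{t+1}-V_t)].\tag{3}$$

**Two reference policies.** In the *isotropic Gaussian policy*, all actions are drawn from $\mathcal N(\theta,I_d)$ at $\theta=0$. In the *uniform softmax policy*, all agents share $d+1$ equal logits. Both have effective dimension $d$.

## 4 When Do Local Guarantees Survive the Horizon?

Theorem 1 shows that no fixed dimension is safe at all horizons. Theorems 2 and 3 determine how fast the dimension must grow.

**Additive games.** Call a game *additive* if its initial state and transitions are deterministic, and its reward at each time is a sum over agents of terms that depend only on the state and that agent's action and have conditional mean zero. Then $A_{i,t}$ is agent $i$'s own immediate reward. It also equals the counterfactual advantage of Foerster et al. (2018). Let $X_i$ and $W_i$ be agent $i$'s parts of Equation (2), summed over the episode.

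**Theorem 1** (A polynomial obstruction in every dimension). *There are absolute constants $c_0,C>0$ with the following property. For the isotropic Gaussian policy, every $d,n\ge1$ and every $T\ge T_0(d)$, there is an additive game with nonzero policy gradient such that*
$$\min\{\operatorname{Var}G,\operatorname{Var}W\}> T^{c_0/d}\operatorname{Var}X.$$
*If $n\ge C$, the same game satisfies $\operatorname{Var}W_i\le(C/n)\operatorname{Var}X_i$ for every agent. For any $\epsilon\in(0,1)$ and $d\ge d_0(\epsilon)$, one may take $c_0=1-\epsilon$, with $C$ and $T_0$ then also depending on $\epsilon$.*

Thus crediting each agent with exactly its own contribution can be much worse than giving every agent the team's return. Appendix A gives the construction.

**The worst-case curve.** For $\kappa>0$ and $0\le q<1$, define
$$\psi_\kappa(q)=\frac1\kappa+\frac q{1-q},\qquad 
\mathcal T(\kappa)=\int_0^1\frac{dq}{\psi_\kappa(q)}=\frac{\kappa^2\ln\kappa}{(\kappa-1)^2}-\frac\kappa{\kappa-1},\tag{4}$$
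with $\mathcal T(1)=1/2$. The function $\mathcal T$ is continuous and strictly increasing. Integrating $(1-q)/(q+1/\kappa)\le1/\psi_\kappa(q)\le\kappa$ gives $\ln\kappa-1\le\mathcal T(\kappa)\le\kappa$. Its inverse $\mathcal K=\mathcal T^{-1}$ therefore satisfies
$$\mathcal K(1/2)=1,\qquad \tau\le\mathcal K(\tau)\le e^{1+\tau}\quad(\tau>0).\tag{5}$$

**Gaussian setting.** Actions are Gaussian, with an arbitrary mean network and a covariance that does not depend on the parameter. Hence $S_t\sim\mathcal N(0,F_t)$ given $\mathcal P_t$. We assume $f/r\le\operatorname{tr}F_t\le f$ for constants $f>0$ and $r\ge1$.

**Bounded-score setting.** The policy is arbitrary, with $|S_{i,t}|\le b$ for some $b>0$. This includes softmax networks with bounded logit Jacobians. No lower bound on $\operatorname{tr}F_t$ is needed. We set $r=1$ and
$$\lambda=b^2\max\{d,\,n/d\}.$$

**Theorem 2** (A guarantee for every Markov game). *For every $\epsilon\in(0,1]$ there is $d_0(\epsilon)$ such that the following holds for all $d\ge d_0$, all $n$ and $T$, and every game and policy satisfying Equation (1). Let*
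$$\kappa=\mathcal K\!\left((1+\epsilon)\frac{\ln(1+Tdr)}d\right),\qquad\kappa'=\big(\sqrt\kappa+d^{-1/2}\big)^2.$$

*(a) In the Gaussian setting, $\operatorname{Var}G\le\kappa\operatorname{Var}X$.*

*(b) In the bounded-score setting, $\max\{\operatorname{Var}G,\operatorname{Var}W\}\le\kappa'\,(\operatorname{Var}X+\lambda\operatorname{Var}Y)$.*

In particular, for $d\ge d_0$, all-action credit is safe in the Gaussian setting whenever $d\ge2(1+\epsilon)\ln(1+Tdr)$. Well above this level it reduces the variance by a factor of order $d/\ln(1+Tdr)$ in every game. Appendix B gives the proof.

Some additive term is necessary for $W$ in (b), because a discrete team score can vanish exactly (Appendix D). For the uniform softmax policy with $n\ge d^2$, we have $\lambda=\mathbb E|M_T|^2/(Td)$. The additive term is then the variance that $X$ would receive from independent terminal reward noise of variance $\operatorname{Var}Y/(Td)$.

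**Theorem 3** (The curve is attained). *Let $d\to\infty$ with $(\ln T)/d\to\tau\in(0,\infty)$, and fix $0<\kappa<\mathcal K(\tau)$. For all sufficiently large $d$, there are additive games with nonzero policy gradient such that:*

*(a) for the isotropic Gaussian policy and every $n\ge1$, $\min\{\operatorname{Var}G,\operatorname{Var}W\}>\kappa\operatorname{Var}X$;*

*(b) for the uniform softmax policy and every $n\ge n_0(d,T,\kappa)$, $\min\{\operatorname{Var}G,\operatorname{Var}W\}>\kappa\,(\operatorname{Var}X+\lambda\operatorname{Var}Y)$.*

Let $\kappa^*(n,d,T)$ be the least constant such that $\operatorname{Var}G\le\kappa^*\operatorname{Var}X$ for all games and all Gaussian policies with $r=1$ and effective dimension at least $d$.

**Corollary 4** (The threshold $d\sim2\ln T$). *If $d\to\infty$ and $(\ln T)/d\to\tau\in(0,\infty)$, then*
$$\kappa^*(n,d,T)\longrightarrow\mathcal K(\tau)\quad\text{uniformly in }n.$$
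*The limit is below one exactly when $\tau<1/2$. Moreover, for $\epsilon\in(0,1)$, $d\ge d_0(\epsilon)$ and $T\ge T_0(d,\epsilon)$,*
$$T^{(1-\epsilon)/d}\le\kappa^*(n,d,T)\le T^{(1+\epsilon)/d}.$$

**Why the logarithm appears.** Informally, take $F_t=I_d$, so that $|M_t|^2\approx td$. By Equation (3), producing a conditional mean gradient $g_t$ at time $t$ adds noise of variance about $td|g_t|^2$ to $X$. Producing a total $\Gamma$ over a time window therefore costs about $|\Gamma|^2/\sum_t(td)^{-1}$. When that sum is of order one, the game can cancel old noise at a comparable price in new noise. Optimizing repeated cancellations leads to the equation $q'=\psi_\kappa(q)$.

## 5 Retaining the Outcome: Correct Earlier Scores as Well

A critic is often used only as a control variate, so that critic error cannot bias the gradient. The exact teammate correction of Anonymous (2026), at unit coefficient, gives $X-H$ with
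$$H=\sum_{t,i}S_{i,t}(A_t-A_{i,t}).$$
This removes $A_t$ from the current scores but leaves it multiplying all earlier ones.

**Proposition 5** (No dimension protects the per-step correction). *For the isotropic Gaussian policy, any $d\ge1$, $n\ge3$, $T\ge2$ and any $L>1$, there is a game with $|Y|\le1$ and $\operatorname{Var}(X-H)>L\operatorname{Var}X>0$.*

The trajectory-wise estimators also correct the earlier scores:
$$W^+=X-H-\sum_tM_{t-1}A_t,\qquad G^+=X-\sum_t\big(M_tA_t-\mathbb E_t[S_tA_t]\big).\tag{6}$$
The second is the estimator of Cheng et al. (2020). Both remain unbiased if $A_t$ is replaced by any fixed fitted advantage with conditional mean zero.

**Proposition 6** (The threshold transfers). *Under the assumptions of Theorem 2, $\operatorname{Var}G^+\le\max\{1,\kappa\}\operatorname{Var}X$ in the Gaussian setting, and*
$$\max\{\operatorname{Var}G^+,\operatorname{Var}W^+\}\le\max\{1,\kappa'\}\,(\operatorname{Var}X+\lambda\operatorname{Var}Y)$$
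*in the bounded-score setting. In the games of Theorems 1 and 3, $G^+=G$ and $W^+=W$.*

## 6 Conclusion

Over long horizons, exact local credit can harm a shared gradient even when rewards are additive over agents. For Gaussian policies with constant Fisher trace and all-action credit, the worst-case variance ratio converges in high dimension to $\mathcal K((\ln T)/d)$, which crosses one at $d\sim2\ln T$. Bounded-score policies follow the same curve up to an additive term.

The constant 2 is asymptotic, and we have not optimized $d_0$. Equation (1) is required at every history, and the threshold is sharp for the class of such policies rather than for each policy. The results concern one gradient estimate with an exact critic and make no claim about training returns.

## APPENDIX ROADMAP

Appendices A–C prove Theorems 1–3 and Corollary 4. Appendix D proves the results of Section 5, and Appendix E proves a moment lemma used in Appendix B. We write $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$ and use two standard inequalities, with constants independent of dimension.

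*Hypercontractivity* (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $k$ in jointly Gaussian variables satisfies $\|P\|_4^2\le3^k\|P\|_2^2$. Minkowski's inequality extends this to vector-valued $P$.

*Burkholder–Rosenthal* (Burkholder, 1973; Pinelis, 1994). Martingale differences $\omega_i$ in a Euclidean space satisfy, for $k\ge2$,
$$\mathbb E\Big|\sum_i\omega_i\Big|^k\le C_k\,\mathbb E\Big(\sum_i\mathbb E[|\omega_i|^2\mid\text{past}]\Big)^{k/2}+C_k\sum_i\mathbb E|\omega_i|^k.\tag{7}$$
In particular, independent centered vectors with $|\omega_i|\le\beta$ satisfy $\|\sum_i\omega_i\|_k^2\le C_k'(\sum_i\mathbb E|\omega_i|^2+\beta^2)$.

## A A CASCADE OF CANCELLATIONS

**Purpose and proof idea.** We construct the games used in Theorems 1 and 3, and prove Theorem 1. The state carries a vector $\Gamma_j$, the conditional mean gradient that later rewards must still produce. Each stage produces part of it and adds to it the negative of some of the new noise.

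**The game.** Rescale the parameter of either reference policy so that $S_t$ has identity covariance on its $d$-dimensional span. Variance ratios do not change. Evaluated at the behavior parameter, $S_t$ is a fixed function of the actions, so the environment may use it.

Choose times $100d=t_1<\dots<t_{J+1}\le T$ and numbers $k_j,c_j\in[0,1]$ with $k_J=1$ and $c_J=0$. Let $I_j=\{t_j+1,\dots,t_{j+1}\}$ and $\ell_j=\sum_{t\in I_j}1/t$. The reward at time $t$ is $\beta_t\cdot S_t$, where $\beta_{t_1}=e_1$ is a unit vector,
$$\beta_t=\frac{k_j\Gamma_j}{t\,\ell_j}\quad(t\in I_j),$$
and $\beta_t=0$ at all other times. The vectors $\Gamma_j$ are defined recursively by
$$N_0=M_{t_1}(e_1\cdot S_{t_1})-e_1,\qquad N_j=\sum_{t\in I_j}\big(M_t(\beta_t\cdot S_t)-\beta_t\big),$$
$$\Gamma_1=-N_0,\qquad\Gamma_{j+1}=(1-k_j)\Gamma_j-c_jN_j.$$
The state records the time, $M_{t-1}$, the current $\Gamma_j$ and the partial sum of $N_j$. The game is additive, with $V_{t+1}-V_t=\beta_t\cdot S_t$ and $A_{i,t}=\beta_t\cdot S_{i,t}$.

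By Equation (3), $G=e_1+\sum_jk_j\Gamma_j$ and $X=G+\sum_{j\ge0}N_j$. Since $\Gamma_{J+1}=0$, telescoping gives
$$G=e_1-N_0-\sum_{j\ge1}c_jN_j,\qquad X=e_1+\sum_{j\ge1}(1-c_j)N_j.$$
The $N_j$ are centered and orthogonal, so the policy gradient is $e_1$. With $v_j=\mathbb E|\Gamma_j|^2$,
$$\operatorname{Var}G=v_1+\sum_{j\ge1}c_j^2\,\mathbb E|N_j|^2,\qquad\operatorname{Var}X=\sum_{j\ge1}(1-c_j)^2\,\mathbb E|N_j|^2.\tag{8}$$

**The cost of one stage.** Take the Gaussian policy. For $Z\sim\mathcal N(0,I_d)$ and fixed vectors $x,\beta$,
$$\mathbb E|(x+Z)(\beta\cdot Z)-\beta|^2=(|x|^2+d+1)|\beta|^2.$$
Hence $v_1=100d^2+1$. Put $\mu_j=|M_{t_j}|^2/(t_jd)$. Using $\sum_{t>t_j}t^{-2}\le1/t_j$,
$$\mathbb E\big[|N_j|^2\mid\mathcal A_{t_j}\big]=k_j^2|\Gamma_j|^2\sum_{t\in I_j}\frac{|M_{t_j}|^2+(t-t_j)d+1}{t^2\ell_j^2}=k_j^2|\Gamma_j|^2\frac d{\ell_j}(1+\varepsilon_j),\tag{9}$$
where $|\varepsilon_j|\le(1+\mu_j)/\ell_j$. The agent–time terms of $W-G$ are orthogonal, and $S_{i,t}\sim\mathcal N(0,I_d/n)$. Therefore
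$$\|W-G\|_2^2\le\frac{d+2}n\operatorname{Var}Y,\qquad\operatorname{Var}Y=\sum_t\mathbb E|\beta_t|^2\le1+\sum_j\frac{v_j}{t_j\ell_j^2}.\tag{10}$$

Given a target length $\ell$, we always take $t_{j+1}$ to be the first time at which $\ell_j\ge\ell$. Then
$$\ell\le\ell_j\le\ln(t_{j+1}/t_j)\le\ell+1.\tag{11}$$

*Proof of Theorem 1.* Fix $h,\delta\in(0,1]$ with $\varrho:=(1+61\delta)/(1+h)<1$. Set
$$\ell=\max\{hd,\,768/\delta\},\qquad J=\lfloor\ln(T/t_1)/(\ell+1)\rfloor,$$
with $T$ large enough that $J\ge1$. For $j<J$, choose $c_j=1$ and $k_j=\ell_j/(d+\ell_j)$. Then $(1-k_j)^2+k_j^2d/\ell_j=d/(d+\ell_j)$, so Equation (9) gives
$$\mathbb E\big[|\Gamma_{j+1}|^2\mid\mathcal A_{t_j}\big]\le\frac{|\Gamma_j|^2}{1+h}\Big(1+\frac{1+\mu_j}\ell\Big).$$

**A weighted contraction.** To control the dependence between $\mu_j$ and $\Gamma_j$, define
$$\tilde v_j=\mathbb E\big[(1+\delta e^{\mu_j/16})|\Gamma_j|^2\big].$$
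Since $t_{j+1}\ge4t_j$, we have $\mu_{j+1}\le\mu_j/2+2\chi_d^2/d$, with $\chi_d^2$ independent of $\mathcal A_{t_j}$. Also $\mathbb Ee^{\chi_d^2/(4d)}=(1-\frac1{2d})^{-d/2}\le\sqrt2$. Given $\mathcal A_{t_j}$, the vector $\Gamma_{j+1}$ is a Gaussian polynomial of degree two. With $z=e^{\mu_j/32}$, Cauchy–Schwarz and hypercontractivity give
$$\mathbb E\big[e^{\mu_{j+1}/16}|\Gamma_{j+1}|^2\mid\mathcal A_{t_j}\big]\le11z\,\mathbb E\big[|\Gamma_{j+1}|^2\mid\mathcal A_{t_j}\big].$$
The inequalities $11z\le61+z^2/2$, $1+11\delta z\le12z$ and $1+\mu_j\le32z$ imply
$$(1+11\delta z)\Big(1+\frac{1+\mu_j}\ell\Big)\le1+61\delta+\frac{\delta z^2}2+\frac{384z^2}\ell\le(1+61\delta)(1+\delta z^2).$$
Thus $\tilde v_{j+1}\le\varrho\tilde v_j$ for $j<J$. The same Cauchy–Schwarz argument gives $\tilde v_1\le12v_1$.

**The shared variances.** Only the last stage contributes to $\operatorname{Var}X$. Since $(1+\mu_J)/\ell\le\delta e^{\mu_J/16}$, Equations (8) and (9) give
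$$\operatorname{Var}X\le\frac{\tilde v_J}h\le\frac{12\varrho^{J-1}}hv_1,\qquad v_1\le\operatorname{Var}G\le\sum_jv_j\le\frac{12v_1}{1-\varrho}.$$
By Equation (10), $(d+2)\operatorname{Var}Y\le3d\,(1+16v_1/(t_1\ell^2))\le v_1/4$. Hence $\operatorname{Var}W\ge v_1/4$.

Both variance ratios are therefore at least a positive constant, depending only on $d,h,\delta$, times $T^{\ln(1/\varrho)/(\ell+1)}$. The choice $h=1$, $\delta=1/122$ makes this exponent at least $2c_0/d$ for an absolute $c_0>0$. Taking $h$ small, $\delta=h^2$ and then $d$ large makes it exceed $(1-\epsilon/2)/d$. In both cases, large $T$ absorbs the constant.

**Each agent improves.** The difference $X_i-G/n$ is a sum of martingale differences. Its term at time $t_1$ is
$$\Big(\sum_{t<t_1}S_{i,t}\Big)(e_1\cdot S_{t_1})+\big(S_{i,t_1}(e_1\cdot S_{t_1})-e_1/n\big).$$
The two summands are orthogonal, and the first has second moment $(t_1-1)d/n\ge v_1/(2n)$. Also $\|W_i-G/n\|_2^2\le(d+2)\operatorname{Var}Y/n^2$. Hence
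$$\sqrt{\operatorname{Var}X_i}\ge\sqrt{\frac{v_1}{2n}}-\frac{\sqrt{\operatorname{Var}G}}n,\qquad\sqrt{\operatorname{Var}W_i}\le\frac{\sqrt{\operatorname{Var}G}+\sqrt{v_1}}n.$$
The bound $\operatorname{Var}G\le12v_1/(1-\varrho)$ completes the proof. □

**Bounded returns.** Clipping $Y$ at a growing level converges in $L^4$, so all the estimators converge in $L^2$. After an affine rescaling, the strict shared-variance inequalities of Theorems 1 and 3(a) therefore also hold for a terminal return in $[0,1]$. The clipped game need not be additive.

## B THE GUARANTEE FOR EVERY MARKOV GAME

**Purpose and proof idea.** We prove Theorem 2 by duality. We construct a martingale $U$ whose covariance with an augmented raw gradient equals $\operatorname{Var}G$. A supermartingale argument then shows $\mathbb E|U|^2\le\kappa\operatorname{Var}G$, and Cauchy–Schwarz finishes the proof.

**Common notation.** In the Gaussian setting put $\lambda=0$ and $\nu=f/(rd)$. In the bounded-score setting put $f=nb^2$ and $\nu=\lambda$. With $f_t=\operatorname{tr}F_t$, both settings satisfy
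$$f_t\le f,\qquad\lambda\le\nu\le\lambda+f_t/d,\qquad f/\nu\le rd.$$
At a fixed time $t$, define
$$m=|M_{t-1}|^2+f_t+\lambda,\quad R=\frac{|M_t|^2+\lambda}m,\quad s=\max\{R,1/R\},\quad\rho=\frac{f_t}{dm}\le\frac1d.$$
Then $R>0$ almost surely and $\mathbb E_tR=1$. Below, $C$ is absolute and $C_\epsilon$ depends only on $\epsilon$. Both may change from line to line.

**Lemma 7** (One-step moments). *In either setting, if $d\ge18$, then for every $\mathcal P_t$-measurable unit vector $v$,*
$$\mathbb E_t(s^2-1)^2\le C\rho,\qquad\mathbb E_t(v\cdot S_t)^4\le C\rho m^2/d.$$

The proof is in Appendix E. By Equation (1), the lemma and Cauchy–Schwarz,
$$\frac{\mathbb E_t(v\cdot S_t)^2}m\le\rho,\qquad\frac{\mathbb E_t[(s^2-1)(v\cdot S_t)^2]}m\le\frac{C\rho}{\sqrt d}.\tag{12}$$

*Proof of Theorem 2.* Embed $\mathbb R^p$ in $\mathbb R^{p+1}$ and put $\widetilde M_t=(M_t,\sqrt\lambda)$. By Equation (3),
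$$\widetilde X:=\sum_t\widetilde M_t(V_{t+1}-V_t)=\big(X,\sqrt\lambda\,(Y-V_1)\big).$$

*Step 1 (a one-step dual vector).* Let
$$D=\frac{\widetilde M_tS_t^\top}{|\widetilde M_t|^2},\qquad B=\mathbb E_tD.$$
We have $|Dv|^2\le s(v\cdot S_t)^2/m$. Equation (12) gives $\mathbb E_t|Dv|^2\le(1+C/\sqrt d)\rho|v|^2$, so $\|B\|_{\rm op}^2\le2\rho\le2/d$ for large $d$. Define
$$\Phi_t=(D-B)(I-B)^{-1}.$$
We claim that, for $\mathcal P_t$-measurable $w$, the vector $u=\Phi_tw$ satisfies
$$\mathbb E_tu=0,\qquad\widetilde M_t\cdot u-S_t\cdot w\ \text{ is }\mathcal P_t\text{-measurable},\qquad\mathbb E_t[s|u|^2]\le\Big(1+\frac C{\sqrt d}\Big)\rho|w|^2.\tag{13}$$
The first property is immediate. For the second, put $v=(I-B)^{-1}w$. Then
$$\widetilde M_t\cdot u=S_t\cdot v-\widetilde M_t\cdot Bv=S_t\cdot w-\widetilde M_{t-1}\cdot Bv.$$
For the third, note that $|v|\le(1+C/\sqrt d)|w|$ and $\mathbb E_t|u|^2\le\mathbb E_t|Dv|^2$. Since $s(s-1)\le s^2-1$, Equation (12) and Lemma 7 give
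$$\mathbb E_t[(s-1)|u|^2]\le2\mathbb E_t[(s-1)|Dv|^2]+2|Bv|^2\,\mathbb E_t(s-1)\le\frac{C\rho|v|^2}{\sqrt d}.$$

*Step 2 (the dual martingale).* Let $\bar G_t=\mathbb E_tG-\mathbb EG$. Starting from $U_1=0$, define
$$w_t=\bar G_t-U_t,\qquad u_t=\Phi_tw_t,\qquad U_{t+1}=U_t+u_t,\qquad U=U_{T+1}.$$
By Equation (13), $(U_t)$ is a square-integrable martingale, and $\widetilde M_t\cdot U_{t+1}-S_t\cdot\bar G_t$ is $\mathcal P_t$-measurable. Since $\mathbb E_t(V_{t+1}-V_t)=0$, Equation (3) gives
$$\mathbb E[U\cdot\widetilde X]=\sum_t\mathbb E\big[U_{t+1}\cdot\widetilde M_t(V_{t+1}-V_t)\big]=\sum_t\mathbb E\big[\bar G_t\cdot\mathbb E_t[S_t(V_{t+1}-V_t)]\big]=\operatorname{Var}G.\tag{14}$$

*Step 3 (a weight that measures the remaining horizon).* Put $\alpha=\sqrt{1+\epsilon}$, $\eta=1-1/\alpha$ and $\Lambda_t=Tf-\sum_{t'<t}f_{t'}\ge0$. For $1\le t\le T+1$, define
$$\varphi_t=\frac\alpha d\ln\Big(1+\frac{\Lambda_t}{|M_{t-1}|^2+\nu}\Big).$$
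By the choice of $\kappa$, and because $1/\psi_\kappa$ is decreasing,
$$0\le\varphi_t\le(1-\eta)\mathcal T(\kappa)\le\int_0^{1-\eta}\frac{dx}{\psi_\kappa(x)}.$$
Let $q(\cdot)$ solve $q'=\psi_\kappa(q)$ with $q(0)=0$. On this range,
$$0\le q\le1-\eta,\qquad0\le q''=\frac{q'}{(1-q)^2}\le\eta^{-2}q',\qquad q'\le\frac1\kappa+\frac1\eta\le C_\epsilon d.\tag{15}$$
The last bound uses $\kappa\ge\mathcal T(\kappa)\ge1/d$.

Fix $t$ and introduce the $\mathcal P_t$-measurable quantities
$$\bar m=|M_{t-1}|^2+f_t+\nu,\qquad\bar\varphi=\frac\alpha d\ln\Big(1+\frac{\Lambda_{t+1}}{\bar m}\Big),\qquad\bar\psi=q'(\bar\varphi).$$
We have $m\le\bar m\le(1+1/d)m$ and $\varphi_t-\bar\varphi=\frac\alpha d\ln\frac{\bar m}{\bar m-f_t}\ge\frac{\alpha f_t}{d\bar m}$. Convexity of $q$ gives
$$q(\varphi_t)\ge q(\bar\varphi)+\frac{\alpha\bar\psi\rho}{1+1/d}.\tag{16}$$

*Step 4 (fluctuations of the weight).* The ratio $R'=(|M_t|^2+\nu)/\bar m$ lies between $R$ and $1$ and has conditional mean one. With $\gamma=\Lambda_{t+1}/(\bar m+\Lambda_{t+1})\in[0,1]$,
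$$\Delta:=\varphi_{t+1}-\bar\varphi=\frac\alpha d\ln\big(1+\gamma(1/R'-1)\big).$$
Therefore $|\Delta|\le(\alpha/d)\ln s$, and
$$\mathbb E_t\Delta\le\frac\alpha d\,\mathbb E_t[R'+1/R'-2]\le\frac\alpha d\,\mathbb E_t(s-1)^2\le\frac{C\rho}d.$$
Let $q_+=q(\varphi_{t+1})$ and $z=q_+-q(\bar\varphi)$. If $d\ge2\alpha\eta^{-2}$, Equation (15) gives $q'\le\bar\psi\sqrt s$ between $\bar\varphi$ and $\varphi_{t+1}$. Taylor's theorem and $\sqrt s\ln s\le s-1$ then yield
$$|z|\le\frac{\alpha\bar\psi(s-1)}d,\qquad z\le\bar\psi\Delta+\frac{C_\epsilon\bar\psi(s-1)^2}{d^2}.$$
Consequently,
$$\psi_\kappa(q_+)\le\bar\psi s,\qquad\mathbb E_tz\le\frac{C_\epsilon\bar\psi\rho}d,\qquad\mathbb E_tz^2\le\frac{C\bar\psi^2\rho}{d^2}.\tag{17}$$

*Step 5 (the supermartingale inequality).* Write $w=w_t$, $u=u_t$ and $y=w_{t+1}-w_t$. Then $\mathbb E_ty=0$ and $y+u=\bar G_{t+1}-\bar G_t$. Consider
$$\mathcal I=\mathbb E_t\big[q_+|w+y|^2+\kappa^{-1}|u|^2-|y+u|^2\big].$$
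Since $\mathbb E_t[q(\bar\varphi)\,w\cdot y]=0$,
$$\mathcal I=|w|^2\,\mathbb E_tq_++\mathbb E_t\big[(\kappa^{-1}-1)|u|^2+2y\cdot(zw-u)-(1-q_+)|y|^2\big].$$
The terms containing $y$ sum to at most $|zw-u|^2/(1-q_+)$. Also $\kappa^{-1}-1+(1-q_+)^{-1}=\psi_\kappa(q_+)$. Hence
$$\mathcal I\le|w|^2\,\mathbb E_tq_++\mathbb E_t\big[\psi_\kappa(q_+)|u|^2\big]+\eta^{-1}\mathbb E_t\big[z^2|w|^2+2|z||w||u|\big].$$
Equations (13) and (17), Cauchy–Schwarz and $\bar\psi\le C_\epsilon d$ give
$$\mathcal I\le|w|^2\Big(q(\bar\varphi)+\bar\psi\rho\big(1+C_\epsilon d^{-1/2}\big)\Big).$$
Since $\alpha>1$, Equation (16) shows that $\mathcal I\le q(\varphi_t)|w_t|^2$ once $d\ge d_0(\epsilon)$. Take expectations and sum over $t$. Using $0\le q\le1$ and $w_1=\bar G_1$,
$$\kappa^{-1}\mathbb E|U|^2\le\mathbb E|\bar G_1|^2+\sum_t\mathbb E|\bar G_{t+1}-\bar G_t|^2=\operatorname{Var}G.\tag{18}$$

*Step 6 (conclusion).* Let
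$$\Pi Z=\sum_t\big(\mathbb E[Z\mid\mathcal A_t]-\mathbb E_tZ\big).$$
This is an orthogonal projection in $L^2$ that annihilates $\mathcal P_1$-measurable variables. Each $u_t$ is $\mathcal A_t$-measurable with $\mathbb E_tu_t=0$, so $\Pi U=U$. Equations (14) and (18) give
$$\operatorname{Var}G\le\kappa\|\Pi\widetilde X\|_2^2\le\kappa\big(\|\Pi X\|_2^2+\lambda\operatorname{Var}Y\big).\tag{19}$$
Since $\|\Pi X\|_2^2\le\operatorname{Var}X$, this proves both claims about $G$.

In the bounded-score setting, the agent–time terms of $W-G$ are orthogonal. Given $\mathcal P_t$, the $A_{i,t}$ are projections of $A_t$ onto mutually orthogonal subspaces. Hence
$$\|W-G\|_2^2\le b^2\sum_{t,i}\mathbb EA_{i,t}^2\le b^2\sum_t\mathbb EA_t^2\le b^2\operatorname{Var}Y\le\frac\lambda d\operatorname{Var}Y.\tag{20}$$
The triangle inequality now gives
$$\operatorname{Var}W\le\kappa'\big(\|\Pi X\|_2^2+\lambda\operatorname{Var}Y\big),\tag{21}$$
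which completes the proof. □

## C ATTAINING THE WORST-CASE CURVE

**Purpose and proof idea.** We tune the cascade of Appendix A with a fixed number of stages and let $d$ grow. The stage parameters follow the Euler scheme for the differential equation used in Appendix B.

*Proof of Theorem 3.* Choose $\kappa_1\in(\kappa,\mathcal K(\tau))$ and write $\psi=\psi_{\kappa_1}$. For $h>0$, set $q_0=0$ and $q_{i+1}=q_i+h\psi(q_i)$, stopping at the first index $J$ with $q_J\ge1$.

Fix $\eta\in(0,1)$. While $q_i<1-\eta$, the increments are at most $h\psi(1-\eta)$ and satisfy $h=(q_{i+1}-q_i)/\psi(q_i)$. The number of these steps, multiplied by $h$, is thus a Riemann sum that tends to $\int_0^{1-\eta}dq/\psi(q)$ as $h\to0$. The remaining steps contribute at most $\eta\kappa_1+h$, because $\psi\ge1/\kappa_1$. Since $\mathcal T(\kappa_1)<\tau$, we can fix $h$ with $Jh<\tau$.

**Stage parameters.** Take $\ell=hd$. By Equation (11), $\ln t_{J+1}\le\ln(100d)+J(hd+1)\le\ln T$ for large $d$. For $1\le j\le J$, write $q=q_{J-j}$ and set
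$$P_j=\frac1{q+h\psi(q)},\qquad k_j=\frac{h\psi(q)}{q+h\psi(q)},\qquad c_j=\frac{\kappa_1q}{1-q+\kappa_1q}.$$
Then $k_J=1$, $c_J=0$, $P_J=\kappa_1/h$ and $P_1\le1$. For $j<J$ we have $P_{j+1}=1/q$, and substitution gives
$$(P_{j+1}-1)c_j^2+\kappa_1(1-c_j)^2=\frac1{\psi(q)},\qquad P_{j+1}(1-k_j)^2+\frac{k_j^2}{h\psi(q)}=P_j.\tag{22}$$

**The Gaussian limit.** The vector $\Gamma_j$ is a Gaussian polynomial of degree at most $2j$, and $\mathbb E\mu_j^2\le3$. Hypercontractivity gives $\mathbb E[\mu_j|\Gamma_j|^2]\le\sqrt3\,9^Jv_j$. Since $J$ is fixed and $\ell_j/d\to h$, the error in Equation (9) is negligible in expectation. By induction,
$$\frac{v_j}{v_1}\to\bar v_j,\qquad\frac{\mathbb E|N_j|^2}{v_1}\to\bar n_j=\frac{k_j^2\bar v_j}h,\qquad\bar v_{j+1}=(1-k_j)^2\bar v_j+c_j^2\bar n_j,$$
with $\bar v_1=1$. Equation (22) becomes
$$P_j\bar v_j-P_{j+1}\bar v_{j+1}=\big(\kappa_1(1-c_j)^2-c_j^2\big)\bar n_j.$$
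This also holds for $j=J$ if $P_{J+1}\bar v_{J+1}$ is read as zero. Summing and using Equation (8),
$$\kappa_1\lim\frac{\operatorname{Var}X}{v_1}=P_1+\sum_jc_j^2\bar n_j\le\lim\frac{\operatorname{Var}G}{v_1}.$$
The last limit is finite and at least one. Equation (10) gives $(d+2)\operatorname{Var}Y=o(v_1)$, so $\|W-G\|_2^2=o(v_1)$ uniformly in $n$. For all large $d$, therefore,
$$\min\{\operatorname{Var}G,\operatorname{Var}W\}>\kappa\,(\operatorname{Var}X+\operatorname{Var}Y).\tag{23}$$
This proves (a).

**Softmax teams.** Fix such $d$ and $T$, and use the same construction with the uniform softmax policy. After rescaling, $b^2=d/n$, so $\lambda=1$ for $n\ge d^2$. The variables $X,G,Y$ are fixed polynomials in the independent vectors $S_1,\dots,S_T$. Each $S_t$ is a normalized sum of bounded iid vectors, so all its moments converge to Gaussian moments as $n\to\infty$. By Equation (20), $\|W-G\|_2\to0$. Thus Equation (23) holds for all large $n$, proving (b). □

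*Proof of Corollary 4.* Theorem 2(a), continuity of $\mathcal K$ and $(\ln d)/d\to0$ give $\limsup\kappa^*\le\mathcal K(\tau)$. Theorem 3(a) gives the matching lower limit. Neither bound depends on $n$. For fixed large $d$, Theorem 1 gives the polynomial lower bound. Theorem 2(a) and Equation (5) give $\kappa^*\le e\,(1+Td)^{(1+\epsilon/2)/d}$, which is at most $T^{(1+\epsilon)/d}$ for large $T$. □

## D OUTCOME-RETAINING CORRECTIONS

**Purpose.** We prove Propositions 5 and 6, and show that Theorem 2(b) needs an additive term.

*Proof of Proposition 5.* Let $x_i$ be the first coordinate of $a_{i,T}$, and set
$$Y=\operatorname{sign}\big[(x_1-x_2)(x_2-x_3)(x_3-x_1)\big]\;\mathbf 1\{L|M_T|^2<|M_{T-1}|^2\}.$$
The event has positive probability. For any agent $i$, exchange the last actions of two agents in $\{1,2,3\}\setminus\{i\}$. This preserves the trajectory law, the earlier history, $a_{i,T}$ and $M_T$, and it negates $Y$. Thus $V_t=0$ and $A_{i,t}=0$ for all $t\le T$. The only nonzero advantage is $A_T=Y$.

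It follows that $X=M_TY$ and $X-H=M_{T-1}Y$. Both are centered by the same symmetry, and the indicator gives the variance inequality. □

*Proof of Proposition 6.* Let $\mathcal E=\sum_tM_t(V_{t+1}-Q_t)$. Equations (3) and (6) give $G^+=G+\mathcal E$ and $W^+=W+\mathcal E$. In an additive game $\mathcal E=0$.

In general, the $t$-th term of $\mathcal E$ is $\mathcal P_{t+1}$-measurable with mean zero given $\mathcal A_t$, so $\Pi\mathcal E=0$. For $Z\in\{G,W\}$, the difference $X-Z^+$ is a sum of $\mathcal A_t$-measurable terms with mean zero given $\mathcal P_t$. It therefore lies in the range of $\Pi$. Hence
$$\operatorname{Var}Z^+=\operatorname{Var}X-\|\Pi X\|_2^2+\|\Pi Z\|_2^2\le\big(\operatorname{Var}X-\|\Pi X\|_2^2\big)+\operatorname{Var}Z.$$
The term in parentheses is nonnegative, so Equations (19) and (21) give the claims. □

**Why an additive term is needed.** We adapt the integer-count example in Proposition 8 of Anonymous (2026). Take the uniform softmax policy with $d\ge2$, $T=1$ and $n$ a multiple of $d+1$. Let
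$$Y=\big(\mathbf 1\{a_{1,1}=1\}-\mathbf 1\{a_{2,1}=1\}\big)\,\mathbf 1\{S_1=0\}.$$
Then $V_1=0$ and $X=0$, while
$$A_{1,1}=\Pr(S_1=0)\,\frac n{n-1}\Big(\mathbf 1\{a_{1,1}=1\}-\frac1{d+1}\Big)$$
never vanishes. Agent 1's possible scores are not collinear, so $S_{1,1}A_{1,1}$ is not constant. The terms of $W$ are independent, and therefore $\operatorname{Var}W>0=\operatorname{Var}X$.

## E ONE-STEP MOMENT ESTIMATES

**Purpose.** Lemma 7 states that one step rarely changes $|M_t|^2+\lambda$ much relative to its conditional mean. The main work is to control its inverse.

*Proof of Lemma 7.* Condition on $\mathcal P_t$. Write $x=M_{t-1}$ and $\sigma^2=f_t/d=\rho m$, so that $\|F_t\|_{\rm op}\le\sigma^2\le m/d$. Pointwise,
$$(s^2-1)^2\le C(R-1)^2+C(R-1)^4+R^{-4}\mathbf 1\{R<1/2\}.\tag{24}$$

**Gaussian scores.** We have $\mathbb E(v\cdot S_t)^4\le3\sigma^4\le3\rho m^2/d$. The quadratic polynomial $m(R-1)$ is centered, with variance $4x^\top F_tx+2\operatorname{tr}F_t^2\le4\sigma^2m$. Hence $\mathbb E(R-1)^2\le4\rho$. Hypercontractivity gives $\mathbb E(R-1)^4\le C\rho^2$, and thus $\Pr(R<1/2)\le C\rho^2$. By Equation (24) and Cauchy–Schwarz, it remains to bound
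$$\mathbb ER^{-8}=\frac1{7!}\int_0^\infty u^7\,\mathbb Ee^{-uR}\,du$$
by an absolute constant. Let $\phi_j\le\sigma^2$ be the eigenvalues of $F_t$, and let $x_j$ be the coordinates of $x$ in an eigenbasis. Concavity of the logarithm gives
$$\mathbb Ee^{-uR}=\prod_j\Big(1+\frac{2u\phi_j}m\Big)^{-1/2}\exp\Big(-\frac{ux_j^2}{m+2u\phi_j}\Big)\le(1+2u\rho)^{-d/2}\exp\Big(-\frac{u|x|^2/m}{1+2u\rho}\Big).$$
If $f_t\ge m/2$, this is at most $(1+u/d)^{-d/2}\le(1+u/18)^{-9}$, which is integrable against $u^7$.

Otherwise $|x|^2\ge m/2$. The bound is then at most $e^{-u/6}$ for $u\le1/\rho$, and at most $(u\rho)^{-9}e^{-1/(6\rho)}$ for $u>1/\rho$. The integral is at most $C+\rho^{-8}e^{-1/(6\rho)}\le C$.

**Bounded scores.** Here $\sigma^2\le\lambda\le m$, $b^2\le\lambda/d$ and $b^2f_t\le\sigma^2m$. Independence gives
$$\mathbb E(v\cdot S_t)^4\le3\sigma^4+b^2\sigma^2\le4\rho m^2/d.$$
Write $\zeta_i=S_{i,t}$, $F^{(i)}=\mathbb E\zeta_i\zeta_i^\top$ and $x^{(i)}=x+\sum_{j<i}\zeta_j$. Then $m(R-1)=\sum_i\omega_i$, with martingale differences
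$$\omega_i=2x^{(i)}\cdot\zeta_i+|\zeta_i|^2-\mathbb E|\zeta_i|^2.$$
They satisfy $|\omega_i|\le2b|x^{(i)}|+b^2$ and $\mathbb E[\omega_i^2\mid\text{past}]\le8\Theta_i$, where
$$\Theta_i=x^{(i)\top}F^{(i)}x^{(i)}+b^2\operatorname{tr}F^{(i)}.$$
Let $k\in\{2,4,10\}$. Apply the independent case of Equation (7) to the vectors $\zeta_j$ and to the vectors $(F^{(i)})^{1/2}\zeta_j$, for $j<i$. This gives $\|x^{(i)}\|_k^2\le Cm$ and
$$\sum_i\|\Theta_i\|_{k/2}\le C\sum_i\Big(x^\top F^{(i)}x+\operatorname{tr}(F^{(i)}F_t)+b^2\operatorname{tr}F^{(i)}\Big)\le C\sigma^2m.$$
By Hölder's inequality,
$$\mathbb E|\omega_i|^k\le8\,\mathbb E\big[(2b|x^{(i)}|+b^2)^{k-2}\Theta_i\big]\le C(b^2m)^{k/2-1}\|\Theta_i\|_{k/2}.$$
Equation (7) and Minkowski's inequality now yield
$$\mathbb E|R-1|^k\le Cm^{-k}\Big((\sigma^2m)^{k/2}+(b^2m)^{k/2-1}\sigma^2m\Big)\le C\rho\,(\lambda/m)^{k/2-1}.$$
The cases $k=2$ and $k=4$ bound the first two terms of Equation (24) by $C\rho$ in expectation. The case $k=10$ gives $\Pr(R<1/2)\le C\rho(\lambda/m)^4$. Since $R\ge\lambda/m$, the last term also has expectation at most $C\rho$. □
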